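# Distributed PAC Learning from Quantum Data at the Classical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ clients that hold labeled quantum states and exchange classical messages to select a near-optimal predictor among $N$ measurements. If the class splits into $m$ compatible subclasses, the known dimension-free bounds on the samples per client are $O(m\log N/(K\epsilon^2))$ with collaboration and $O(\log N/\epsilon^2)$ without it. We show that, at constant confidence,
$$O\Big(1+\frac{\log N}{K\epsilon^2}+\frac1\epsilon\sqrt{\frac NK}\Big)$$
samples per client suffice for every class in every dimension. Thus the $1/\epsilon^2$ term is the classical one, and incompatibility enters only at order $1/\epsilon$. We first give `DQERM-REF`, a one-round algorithm built on an exactly unbiased joint estimator of all $N$ risks. We then prove a lower bound that allows unlimited classical interaction, and give `DQERM-SH`, which attains the displayed bound. For $m=N$ and $N\epsilon^2\le K/\log^2(2K)$, it is worst-case optimal up to a constant. For all $N,m,K$ and $\epsilon\le1/6$, our results determine the worst-case sample complexity up to a factor $O(\log^2N)$.

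**Keywords:** Distributed Learning · Quantum Data · PAC Learning · Sample Complexity.

## 1 Introduction

In a network of quantum devices, each node may collect only a few states and may be unable to send them elsewhere. Learning must then proceed through local measurements and classical messages. Since measuring one predictor can destroy the information needed to evaluate another, it is unclear how much of the value of the pooled data such a network can recover.

Quantum PAC (QPAC) learning [10] makes this problem precise. The learner seeks a measurement whose risk is within $\epsilon$ of the best in a class $\mathcal C$ of size $N$, with failure probability at most $\delta$. Tao et al. [17] introduced the distributed version. They proved that $O(\frac{m}{K\epsilon^2}\log\frac N\delta)$ samples per client suffice, where $m$ is the number of compatible subclasses. This is $m$ times the classical rate, and $m$ can equal $N$.

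A centralized learner can avoid the factor $m$. At constant confidence, threshold search uses $O(\log^2N/\epsilon^2)$ samples [1], and Chen, O'Donnell, Pelecanos and Wright select a near-best observable with the optimal $O(\log N/\epsilon^2)$ samples [5, Appendix A]. All $N$ risks can even be estimated from $O(\log^2N/\epsilon^2)$ samples [7, 11]. However, these methods measure $\Omega(1/\epsilon^2)$ samples jointly, so a client with fewer samples cannot run them. Unbiased state estimators [15] can be averaged across clients, but their variance depends polynomially on the dimension. This leaves the following question.

> ***Q1.*** *Can the factor $m$ be removed while keeping the $1/K$ gain from collaboration, with no dependence on the dimension?*

Some cost must remain, because single-sample measurements can require $\Omega(N/\epsilon^2)$ samples to estimate $N$ observables [3]. Limits on larger batches are known for Pauli observables [4]. The closest lower bound is Li's tradeoff for general observables [14, Proposition I.5], in a model where only classical data pass between batches. It implies that estimation from $\epsilon^{-2}\,\mathrm{polylog}\,N$ samples needs batches of size $\Omega(\epsilon^{-2}\log N)$ when $N^{-1/2+\Omega(1)}\le\epsilon\le1/4$. In our setting the task is selection, the class may be partly compatible, and clients may keep quantum memory between rounds.

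> ***Q2.*** *How many samples per client are necessary, in terms of $N,m,K$ and $\epsilon$, when classical communication is unrestricted?*

**Table 1.** Dimension-free bounds at constant $\delta$. Constant factors and an additive $1$ are omitted.

| Algorithm | Samples per Client | Communication |
|---|---|---|
| `DQERM-AVG` [17] | $\frac{m\log N}{K\epsilon^2}$ | $NK$ |
| `DQERM-RR` [17] | $\lceil\frac mK\rceil\frac{\log N}{\epsilon^2}$ | $N+K$ |
| One client alone [5] | $\frac{\log N}{\epsilon^2}$ | NA |
| `DQERM-REF` (Thms. 1, 2) | $\frac{\log N}{K\epsilon^2}+\frac{\log^{3/2}N}{\epsilon}\sqrt{\frac NK}$ | $NK$ |
| `DQERM-SH` (Thm. 4) | $\frac{\log N}{K\epsilon^2}+\frac1\epsilon\sqrt{\frac NK}$ | $NK$ |
| Lower bound for $m=N$ (Thms. 3, 5) | $\frac{\log N}{K\epsilon^2}+\min\big\{\frac1\epsilon\sqrt{\frac NK},\frac1{\epsilon^2\log 2K}\big\}$ | any |

Our contributions, compared with earlier bounds in Table 1, are the following.

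- For **Q1**, we estimate any $N$ risks from $O(t)$ samples with zero bias and variance $O(1/t+N\log N/t^2)$. Aggregating these estimates gives `DQERM-REF`, whose $1/\epsilon^2$ term is classical.
- For **Q2**, we prove a lower bound for every $m$ and every interactive protocol. We match its $\epsilon^{-1}\sqrt{N/K}$ term with `DQERM-SH`. For example, when $m=K=N$ and $\epsilon=1/N$, the earlier bounds in Table 1 are $O(N^2\log N)$, whereas the worst-case complexity is $\Theta(N\log N)$.

All proofs appear in the appendix.

## 2 Problem Formulation

**System Model.** We use the model of [17]. A coordinator exchanges classical messages with $K$ clients, who share no entanglement. A client may apply any quantum operation to its own samples and ancillas. As in [17], a number costs one word, an operator costs $O(1)$ words, and a broadcast is charged once.

**Quantum Data Model.** A sample is a state $\rho_x\otimes|y\rangle\langle y|$ on a finite-dimensional space, where $(x,y)$ is drawn from an unknown distribution $\mathcal D$. Let $\rho$ be the average of these states. A client with $n$ independent samples holds $\rho^{\otimes n}$.

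**Distributed Learning Setup.** The class $\mathcal C$ consists of $N\ge2$ POVMs $\mathcal M_j=\{M^j_{\hat y}\}$. For a loss $\ell$ with values in $[0,1]$, the risk of $\mathcal M_j$ is
$$\mu_j=\operatorname{tr}(\rho A_j),\qquad A_j=\sum_{y,\hat y}\ell(y,\hat y)\,M^j_{\hat y}\otimes|y\rangle\langle y|,\qquad 0\preceq A_j\preceq I.$$
Two predictors are *compatible* if their POVM elements commute. We write $m$ for the least number of parts in a partition of $\mathcal C$ into pairwise compatible subclasses.

**QPAC Learning Goal.** We take $\epsilon,\delta\in(0,1/2]$ and put $L=\log(N/\delta)$ and $L_0=\log(1/\delta)$. Logarithms are natural unless a base is shown, and implicit constants are absolute.

**Definition 1.** *An algorithm $(\epsilon,\delta)$-learns $\mathcal C$ if, for every $\mathcal D$, its output $\hat\jmath$ satisfies $\mu_{\hat\jmath}\le\min_j\mu_j+\epsilon$ with probability at least $1-\delta$. The least number of samples per client for which this is possible is $n_{\mathcal C}(\epsilon,\delta,K)$.*

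## 3 The `DQERM-REF` Algorithm

**Design of `DQERM-REF`.** Averaging over clients reduces variance but leaves bias unchanged, so we seek an unbiased local estimator. As in [5, 16], a client weakly measures one collective observable after another on the same samples. Each measurement applies a random rotation to the samples. These rotations both bias the later readings and add noise to them, and we treat the two effects separately.

To remove the bias, we invert the average rotation in advance. Fix a block size $t\ge1$ and let $\theta_1,\dots,\theta_N$ be independent $\mathcal N(0,\eta)$ variables, where
$$\eta=\min\Big\{\frac1{16N},\frac1{\sqrt{tN\log 2N}}\Big\}.$$
Starting from $\Psi_1=\mathrm{id}$, define
$$B_j=\Psi_j^{-1}(A_j),\qquad \Phi_j(X)=\mathbb E\,e^{\mathrm i\theta_jB_j}Xe^{-\mathrm i\theta_jB_j},\qquad \Psi_{j+1}=\Psi_j\circ\Phi_j. \tag{1}$$

To reduce the noise, the client learns a classical description of a *reference state* $\tau$ and prepares $t$ copies of its entrywise complex conjugate $\bar\tau$. On $(\rho\otimes\bar\tau)^{\otimes t}$ it measures
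$$Q_j=\sum_{i=1}^t\big(B_j\otimes I-I\otimes\bar B_j\big)^{(i)},$$
where $(i)$ denotes the $i$-th pair. The states $\rho$ and $\tau$ then undergo the same rotation, and only their difference contributes rotation noise. Cancelling back-action with a conjugate system is a known idea [18], and conjugate or mimicking states have been used for Pauli and displacement observables [4, 12, 13]. Here the observables are arbitrary.

The reference must be close to $\rho$ only in the seminorms
$$\|\Delta\|_j=\big(\mathbb E(\operatorname{tr}\Delta F_j)^2\big)^{1/2}, \tag{2}$$
where
$$F_j=\frac{V_j^\dagger B_jV_j-A_j}{\sqrt{80\eta N}},\qquad V_j=e^{-\mathrm i\theta_{j-1}B_{j-1}}\cdots e^{-\mathrm i\theta_1B_1}.$$
Appendix B shows that (1) is well defined and that $\mathbb EF_j^2\preceq I$. The next lemma supplies the reference. Its proof builds on the minimax and pretty good measurement approach of [5, 7, 11].

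**Lemma 1 (Reference State).** *Let $F_1,\dots,F_N$ be any random Hermitian operators with $\mathbb EF_j^2\preceq I$, and define $\|\cdot\|_j$ by (2). There is a measurement on $t$ copies, whose outcome describes a state, with the following property. Let $\tau_1,\dots,\tau_9$ be independent outcomes, and let $i(j)$ minimize $\operatorname{median}_{i'\in[9]}\|\tau_i-\tau_{i'}\|_j$ over $i\in[9]$. Then, for every $\rho$ and $j$,*
$$\mathbb E\|\rho-\tau_{i(j)}\|_j^2=O(\log(2N)/t).$$

---
**Algorithm 1: `DQERM-REF`**

**Input:** Operators $A_1,\dots,A_N$, accuracy $\alpha$, failure probability $\zeta$ per predictor.
**Output:** Risk estimates $\tilde\mu_j$ and an index minimizing them.

*Local estimator, using $18t$ samples:*

1. Apply Lemma 1 to nine blocks of $t$ samples, obtaining $\tau_1,\dots,\tau_9$ and the indices $i(j)$.
2. For each $i\in[9]$, pair $t$ fresh samples with copies of $\bar\tau_i$. For $j=1,\dots,N$ in order, measure with Kraus operators $(2\eta/\pi)^{1/4}e^{-\eta(y-Q_j)^2}$, $y\in\mathbb R$. Call the outcome $y_{i,j}$.
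3. Return $\hat\mu_j=\operatorname{tr}(\tau_{i(j)}A_j)+y_{i(j),j}/t$ for every $j$.

*Protocol, with $g=\lceil32\log(1/\zeta)\rceil$ and $t$ chosen as in Appendix C:*

4. **Coordinator** broadcasts the operators.
5. Each **client** runs the local estimator $h=\lceil g/K\rceil$ times and uploads the coordinatewise median.
6. If $K\ge g$, **Coordinator** averages the uploads within $g$ disjoint groups of $\lfloor K/g\rfloor$ clients and takes $\tilde\mu$ to be the coordinatewise median of the averages. Otherwise $\tilde\mu$ is the coordinatewise median of the uploads.
---

**Sample Complexity of `DQERM-REF`.** Lemma 2 describes one run of the local estimator, and Lemma 3 describes the aggregate. Both hold for lists of any length $N\ge1$. A union bound then gives Theorem 1.

**Lemma 2 (Unbiased Risk Estimation).** *For every $\rho$ and $j$, we have $\mathbb E\hat\mu_j=\mu_j$ and*
$$\operatorname{Var}\hat\mu_j=O\Big(\frac1t+\frac{\sqrt{N\log2N}}{t^{3/2}}+\frac N{t^2}\Big).$$

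**Lemma 3 (Generalization Error of `DQERM-REF`).** *For $\alpha,\zeta\in(0,1/2]$, put $x=1/(K\alpha^2)$ and $w=g^{3/2}\sqrt{xN}$. With*
$$O\big(1+gx+(x\log2N)^{1/3}w^{2/3}+w\big)$$
*samples per client, $\Pr(|\tilde\mu_j-\mu_j|>\alpha)\le\zeta$ for every $j$.*

**Theorem 1.** *`DQERM-REF` $(\epsilon,\delta)$-learns every class of $N$ predictors in one round, with per-client sample size*
$$O\Big(1+\frac{L}{K\epsilon^2}+\frac{L^{3/2}}{\epsilon}\sqrt{\frac NK}\Big).$$

**Communication Overhead of `DQERM-REF`.** The cost has the same order as that of `DQERM-AVG`. In the spirit of `DQERM-RR`, it can be lowered by dividing both the clients and the predictors among $R$ teams.

**Theorem 2.** *`DQERM-REF` uses $O(NK)$ words. For any integer $1\le R\le\min\{N,K\}$, its $R$-team version uses $O(N+NK/R)$ words and*
$$O\Big(1+\frac{RL}{K\epsilon^2}+\frac{L^{3/2}}\epsilon\sqrt{\frac NK}\Big)$$
*samples per client. For $R=\min\{N,K\}$, the communication is $O(N+K)$ words.*

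## 4 Sample-Optimal Distributed QPAC via the `DQERM-SH` Algorithm

**Sample Lower Bound.** We next show that the square-root term reflects a limitation of classical communication itself.

**Theorem 3.** *Let $N\ge2$, $1\le m\le N$, $K,n\ge1$ and $\epsilon\le1/6$. Put $b=\lceil N/m\rceil$ and $W=\min\{nb,\ n+b+\log m\}$. There is a class of $N$ sharp binary predictors, with minimum compatibility partition size $m$, such that $(\epsilon,1/10)$-learning it from $n$ samples per client requires*
$$Kn\epsilon^2=\Omega(\log N)\qquad\text{and}\qquad Kn\epsilon^2\,W\,e^{O(n\epsilon^2+\sqrt{n\epsilon^2\log2K})}=\Omega(N).$$
*This holds for any number of rounds and any amount of classical communication.*

For $m=N$ and $n\epsilon^2\log2K\le1$, the second condition reads $n=\Omega(\epsilon^{-1}\sqrt{N/K})$. The corresponding term in Theorem 1 is larger by $L^{3/2}$.

**Design of `DQERM-SH`.** The extra factor comes from requiring all $N$ estimates to be accurate at once. To discard half of the predictors, it suffices that the estimate of the best one and most other estimates be accurate. We therefore use successive halving, following median elimination [6], until the list is short enough to pay for a union bound.

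---
**Algorithm 2: `DQERM-SH`**

**Input:** Class $\mathcal C$ and parameters $\epsilon,\delta$.
**Output:** An index in $[N]$.

1. Set $S=[N]$ and $T=\lceil3\log_2(L/L_0)\rceil$.
2. For $i=1,\dots,T$, estimate the risks in $S$ with $\alpha_i=\epsilon/(8i^2)$ and $\zeta_i=2^{-i}\delta/6$. Keep the $\lceil|S|/2\rceil$ predictors with the smallest estimates.
3. Estimate the remaining risks with $\alpha_{T+1}=\epsilon/4$ and $\zeta_{T+1}=\delta/(2N)$. Return a minimizer.

Each round uses fresh samples. Let $g_i,x_i,w_i$ be the parameters of Lemma 3 for the list in round $i$. If $w_i\ge1$, the round runs Algorithm 1. Otherwise each surviving $A_j$ is measured directly on $\lceil g_i/\alpha_i^2\rceil$ samples and the outcomes are averaged. Direct measurements are assigned to clients in one cyclic order that continues across rounds.

---

**Sample Complexity and Communication Overhead of `DQERM-SH`.** The following is our main upper bound.

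**Theorem 4.** *For every class $\mathcal C$ of $N$ predictors, in any dimension, `DQERM-SH` gives*
$$n_{\mathcal C}(\epsilon,\delta,K)=O\Big(1+\frac{\log(N/\delta)}{K\epsilon^2}+\frac{\log^{3/2}(1/\delta)}{\epsilon}\sqrt{\frac NK}\Big).$$
*It uses $O(\log\log4N)$ rounds and $O(NK)$ words.*

Let $n^*$ be the largest value of $n_{\mathcal C}(\epsilon,1/10,K)$ over all dimensions, losses and classes with parameters $N$ and $m$. Theorems 3 and 4, together with the bounds of [5, 17], locate $n^*$ in every regime.

**Theorem 5.** *Let $\epsilon\le1/6$ and $m'=\min\{m,N/\log2m\}$. Then*
$$n^*=O\Big(1+\frac{\log N}{K\epsilon^2}+\min\Big\{\frac{m\log N}{K\epsilon^2},\ \frac1\epsilon\sqrt{\frac NK},\ \frac{\log N}{\epsilon^2}\Big\}\Big),$$
$$n^*=\Omega\Big(1+\frac{\log N}{K\epsilon^2}+\min\Big\{\frac{m'}{K\epsilon^2},\ \frac1\epsilon\sqrt{\frac NK},\ \frac1{\epsilon^2\log2K}\Big\}\Big),$$
*and these bounds differ by a factor $O(\log^2N)$. For $m=N$, the first entry of the second minimum can be dropped, and the following hold.*

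*(a) If $N\epsilon^2\le K/\log^2(2K)$, then $n^*=\Theta\big(1+\frac{\log N}{K\epsilon^2}+\frac1\epsilon\sqrt{N/K}\big)$.*

*(b) If $K\ge\log^2N$, the classical rate $n^*=O\big(\frac{\log N}{K\epsilon^2}\big)$ holds if and only if $NK\epsilon^2=O(\log^2N)$.*

In particular, wherever Theorem 4 does not improve on the earlier bounds, one of them is already optimal up to logarithmic factors.

## 5 Conclusion

Incompatibility need not multiply the sample complexity of distributed QPAC learning. At constant confidence it adds at most $O(\epsilon^{-1}\sqrt{N/K})$ samples per client to the classical rate, and this is tight in the range of Theorem 5(a). A factor $O(\log^2N)$ remains between our general upper and lower bounds. We do not claim optimal dependence on $\delta$ or optimal communication. Our measurements act jointly on a client's samples, and the one in Lemma 1 comes from a minimax argument, so an efficient implementation remains open.

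## Appendix

### A Proof of Lemma 1

We begin with an average-case statement. It uses the integral pretty good measurement [2, 7] on a random number of copies and is a variant of the information-theoretic approach of [5, Appendix A] and [7]. We prove the form that we need.

**Lemma 4.** *Let $Z$ be a random index, with law $p$, into a finite family of positive definite states $\rho_z$. There is a measurement on $\rho_Z^{\otimes t}$, depending only on this ensemble, whose outcome $Z'$ has two properties.*

*(i) The pairs $(Z,Z')$ and $(Z',Z)$ have the same law.*

*(ii) Let $U$ take at most $M\ge2$ values and be independent of the measurement given $Z$. For any $k\ge1$ and any Hermitian operators $O_u$ on $k$ copies with $\|O_u\|\le1$,*
$$\mathbb E\operatorname{tr}\big[(\rho_Z^{\otimes k}-\rho_{Z'}^{\otimes k})O_U\big]\le2\sqrt{k\log(M)/t}.$$

*Proof.* Let $\sigma_r=\mathbb E\rho_Z^{\otimes r}$. The derivative of the matrix logarithm at $\sigma_r$ is the positive map
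$$\Lambda_r(X)=\int_0^\infty(\sigma_r+s)^{-1}X(\sigma_r+s)^{-1}\,ds,$$
and $\Lambda_r(\sigma_r)=I$. Draw $r$ uniformly from $\{0,\dots,t-1\}$ and measure $r$ copies with the POVM $E_z=\Lambda_r(p_z\rho_z^{\otimes r})$. The identity $\operatorname{tr}X\Lambda_r(Y)=\operatorname{tr}Y\Lambda_r(X)$ gives (i).

For (ii), fix a value $u$ of positive probability. Write $\sigma_{r,u}=\mathbb E[\rho_Z^{\otimes r}\mid U=u]$ and $D_r=D(\sigma_{r,u}\|\sigma_r)$, where $D(X\|Y)=\operatorname{tr}X(\log X-\log Y)$. Since $\Pr(U=u)\,\sigma_{r,u}\preceq\sigma_r$, we have $0\le D_r\le-\log\Pr(U=u)$ for every $r$.

Measure the last $k$ of $r+k$ copies in an eigenbasis of $O_u$, with eigenvalues $o_a$. This turns $\sigma_{r+k,u}$ and $\sigma_{r+k}$ into block diagonal operators with blocks $X_a$ and $Y_a$. For $\nu\in(0,1]$, two applications of data processing give
$$D_{r+k}\ge\sum_aD(X_a\|e^{\nu o_a}Y_a)+\nu\operatorname{tr}(\sigma_{k,u}O_u)\ge D(\sigma_{r,u}\|Y)+\nu\operatorname{tr}(\sigma_{k,u}O_u),$$
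where
$$Y=\sum_ae^{\nu o_a}Y_a=\sum_zp_z\operatorname{tr}(\rho_z^{\otimes k}e^{\nu O_u})\,\rho_z^{\otimes r}.$$
By operator concavity of the logarithm,
$$\log Y-\log\sigma_r\preceq\Lambda_r(Y-\sigma_r)=\sum_z\operatorname{tr}(\rho_z^{\otimes k}e^{\nu O_u})E_z-I.$$
Using $e^{\nu O_u}\preceq(1+\nu^2)I+\nu O_u$, we obtain
$$D_{r+k}-D_r\ge\nu\,\mathbb E\big[\operatorname{tr}\big((\rho_Z^{\otimes k}-\rho_{Z'}^{\otimes k})O_u\big)\mid U=u,\ r\big]-\nu^2.$$
The sum of the left side over $0\le r<t$ telescopes to at most $-k\log\Pr(U=u)$. Averaging over $r$ and $u$ bounds the expectation in (ii) by $\nu+k\log(M)/(t\nu)$. Take $\nu=\sqrt{k\log(M)/t}$ if this is at most $1$. Otherwise use the trivial bound $2$. ∎

*Step 1: a tail bound under a prior.* Put $\lambda=\log(2N)/t$. Every pure state has $\|\cdot\|_j$-seminorm at most $1$, so $\|\Delta\|_j$ is at most the trace norm of $\Delta$.

Take any joint law of $(Z,J)$ with $J\in[N]$, and obtain $Z'$ from Lemma 4. Independently, draw centered Gaussian Hermitian matrices $G_j$ with $\mathbb E\,G_j\otimes G_j=\mathbb E\,F_j\otimes F_j$. Then $\mathbb EG_j^2\preceq I$, and $\operatorname{tr}\Delta G_j\sim\mathcal N(0,\|\Delta\|_j^2)$ for Hermitian $\Delta$.

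Fix $v>0$ and $k\ge1$, and condition on the $G_j$. Set
$$H_j=\frac1{kv}\sum_{i=1}^kG_j^{(i)},\qquad \varphi=\frac{\operatorname{tr}\rho_ZG_J}v.$$
We have $\cos(H_J-\varphi)=\cos\varphi\cos H_J+\sin\varphi\sin H_J$. For the first summand, draw a sign $\xi$ with conditional mean $\cos\varphi$, and apply Lemma 4 to $U=(J,\xi)$ and $O_U=\xi\cos H_J$. Treating the second summand in the same way gives
$$\mathbb E\operatorname{tr}\big[(\rho_Z^{\otimes k}-\rho_{Z'}^{\otimes k})\cos(H_J-\varphi)\big]\le4\sqrt{k\lambda}.$$
For any state $\omega$, Taylor's theorem around the mean of $H_j$ gives
$$\big|\operatorname{tr}\big(\omega^{\otimes k}\cos(H_j-\varphi)\big)-\cos\big(\operatorname{tr}(\omega G_j)/v-\varphi\big)\big|\le\frac{\operatorname{tr}\omega G_j^2}{2kv^2}.$$
Apply this to $\rho_Z$ and $\rho_{Z'}$, and average over the Gaussians. The result is
$$\mathbb E\Big[1-e^{-\|\rho_Z-\rho_{Z'}\|_J^2/(2v^2)}\Big]\le\frac1{kv^2}+4\sqrt{k\lambda}.$$
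For $\sqrt\lambda\le v\le2$, choose $k=\lceil(v^4\lambda)^{-1/3}\rceil\le5(v^4\lambda)^{-1/3}$. Since $1-e^{-1/2}>1/3$,
$$\Pr(\|\rho_Z-\rho_{Z'}\|_J>v)\le30(\lambda/v^2)^{1/3}.$$
This inequality is trivial for the other values of $v$. Integrating it yields $\mathbb E\|\rho_Z-\rho_{Z'}\|_J^{1/2}=O(\lambda^{1/4})$.

*Step 2: removing the prior.* Take a finite $\varepsilon_0$-net of all states in trace norm, consisting of positive definite states. Consider the game in which one player picks a distribution over pairs (net state $\rho$, index $j$), and the other picks a POVM on $t$ copies with outcomes $\tau$ in the net. The payoff $\mathbb E\|\rho-\tau\|_j^{1/2}$ is bilinear, and both strategy sets are compact and convex. By Step 1 and the minimax theorem, a single POVM achieves $O(\lambda^{1/4})$ for every pair.

Passing from a net state to an arbitrary $\rho$ costs at most $\sqrt{\varepsilon_0}+\sqrt2\,t\varepsilon_0$. For small enough $\varepsilon_0$, we therefore have $\mathbb E\|\rho-\tau\|_j^{1/2}=O(\lambda^{1/4})$ for all $\rho$ and $j$.

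*Step 3: the second moment.* Suppose five of the nine outcomes lie within $v$ of $\rho$ in $\|\cdot\|_j$. Then at least five outcomes lie within $2v$ of $\tau_{i(j)}$. These two sets intersect, so $\|\rho-\tau_{i(j)}\|_j\le3v$. By Markov's inequality and independence,
$$\Pr(\|\rho-\tau_{i(j)}\|_j>3v)\le\binom95\Pr(\|\rho-\tau\|_j>v)^5=O\big((\sqrt\lambda/v)^{5/2}\big).$$
Since $5/2>2$, integration gives a second moment of $O(\lambda)$. ∎

### B Proof of Lemma 2

*The operators in (1).* Let $\mathrm{ad}_B(X)=[B,X]$, and equip maps with the norm induced by the operator norm. The Gaussian characteristic function gives $\Phi_j=\exp(-\frac\eta2\mathrm{ad}_{B_j}^2)$. Hence $\Phi_j$ is invertible, and its inverse preserves Hermiticity.

If $\|B_i\|\le2$ for all $i<j$, then $\|\frac\eta2\mathrm{ad}_{B_i}^2\|\le8\eta$, so $\|B_j\|\le e^{8\eta N}\le e^{1/2}<2$. By induction, $\|B_j\|\le2$ for all $j$.

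Each $\Phi_i$ is the time-one map of a contraction semigroup whose generator has norm at most $8\eta$. Thus $\|\Phi_i-\mathrm{id}\|\le8\eta$ and $\|\Psi_j-\mathrm{id}\|\le8\eta N$. In particular, $\|B_j-A_j\|\le16\eta N$. Since $\mathbb EV_j^\dagger XV_j=\Psi_j(X)$, we get $\mathbb EF_j=0$ and
$$80\eta N\,\|\mathbb EF_j^2\|=\|\Psi_j(B_j^2)-A_j^2\|\le\|\Psi_j(B_j^2)-B_j^2\|+\|B_j^2-A_j^2\|\le32\eta N+48\eta N.$$
So $\mathbb EF_j^2\preceq I$, and Lemma 1 applies.

*One block with a fixed reference $\tau$.* The outcome $y_j$ of the $j$-th weak measurement is distributed as a projective measurement of $Q_j$ plus independent $\mathcal N(0,1/(4\eta))$ noise. If that outcome is ignored, the matrix entries between eigenvalues $q,q'$ of $Q_j$ are multiplied by $e^{-\eta(q-q')^2/2}$. This is the channel that applies the random unitary
$$e^{-\mathrm i\theta_jQ_j}=\big(e^{-\mathrm i\theta_jB_j}\otimes\overline{e^{-\mathrm i\theta_jB_j}}\big)^{\otimes t}.$$
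No measurement in the block depends on an earlier outcome. The marginal law of $y_j$ can therefore be computed by drawing $\theta$ and measuring the product state
$$\big(V_j\rho V_j^\dagger\otimes\overline{V_j\tau V_j^\dagger}\big)^{\otimes t}.$$
Given $\theta$, the variable $\operatorname{tr}(\tau A_j)+y_j/t$ has variance at most $8/t+1/(4\eta t^2)$. Its conditional mean is
$$\operatorname{tr}(\tau A_j)+\operatorname{tr}\big((\rho-\tau)V_j^\dagger B_jV_j\big)=\mu_j+\sqrt{80\eta N}\operatorname{tr}\big((\rho-\tau)F_j\big).$$
Averaging over $\theta$, its mean is exactly $\mu_j$, and its variance is at most
$$\frac8t+\frac1{4\eta t^2}+80\eta N\|\rho-\tau\|_j^2.$$

*The random reference.* The index $i(j)$ depends only on $\tau_1,\dots,\tau_9$. Thus $\hat\mu_j$ is unbiased conditionally on them, and Lemma 1 gives
$$\operatorname{Var}\hat\mu_j=O\Big(\frac1t+\frac1{\eta t^2}+\frac{\eta N\log2N}t\Big).$$
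Substituting the value of $\eta$ completes the proof. ∎

### C Proofs of Lemma 3 and Theorems 1 and 2

*Proof of Lemma 3.* Let $v(t)$ be the variance bound of Lemma 2. Call the $g$ group averages (if $K\ge g$) or the $Kh$ local runs (if $K<g$) the *basic estimates*. There are at least $g$ of them. They are independent and unbiased, with variance at most $2g\,v(t)/(Kh)$. In the second case this uses $Kh\le2g$.

Choose the least $t$ for which this variance is at most $\alpha^2/8$. Then
$$t=O\Big(1+\frac{gx}h+\Big(\frac{gx}h\Big)^{2/3}(N\log2N)^{1/3}+\sqrt{\frac{gxN}h}\Big).$$
A client uses $18ht$ samples. The inequalities $h\le g$ and $h\le1+gx$ give the stated count.

By Chebyshev's inequality, each basic estimate of $\mu_j$ errs by more than $\alpha$ with probability at most $1/8$. A median lies outside an interval only if at least half of its inputs do. So $\tilde\mu_j$ errs only if at least a quarter of the basic estimates err. By Hoeffding's inequality, this has probability at most $e^{-g/32}\le\zeta$. ∎

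*Proof of Theorem 1.* Take $\alpha=\epsilon/2$ and $\zeta=\delta/N$. With probability at least $1-\delta$, all estimates are accurate, and their minimizer is then $\epsilon$-optimal. The sample count follows from $g=O(L)$ and $(x\log2N)^{1/3}w^{2/3}\le xL+w$. ∎

*Proof of Theorem 2.* Divide the clients and predictors as evenly as possible. Each team has at least $K/(2R)$ clients and at most $2N/R$ predictors. Apply Lemma 3 within each team, again with $\alpha=\epsilon/2$ and $\zeta=\delta/N$, and return the overall minimizer. Every operator is broadcast once, and each client uploads at most $2N/R$ numbers. ∎

### D Proof of Theorem 3

As in [3, 14], we compare perturbations of the maximally mixed state. Capping and trace moments are also used in [14]. The main step here is an operator inequality on $n$ copies, proved with the first-letter projections of free harmonic analysis [9]. Throughout, $\gamma=3\epsilon\le1/2$ and $a=n\gamma^2$.

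*Step 1: the class.* Partition $[N]$ into nonempty sets $\mathcal J_1,\dots,\mathcal J_m$ of size at most $b$. Let $\Gamma_r\cong\mathbb Z_2^{|\mathcal J_r|}$ have generators $O_j$, $j\in\mathcal J_r$, and let $\Gamma=\Gamma_1*\dots*\Gamma_m$ be the free product. Its elements are reduced words whose letters are nonidentity elements of the $\Gamma_r$.

A free product of finite groups is residually finite [8]. Thus, for every length, some finite quotient of $\Gamma$ is injective on words up to that length. We use the left regular representation of such a quotient, of dimension $d$. The length is at least $4$ and is fixed in Step 4.

The $O_j$ are then traceless Hermitian involutions, with $\operatorname{tr}O_iO_j=0$ for $i\ne j$. Two of them commute exactly when they belong to the same $\mathcal J_r$. So the predictors $\mathcal M_j=\{(I\pm O_j)/2\}$ have minimum partition size $m$.

Use labels $\pm1$ and the 0–1 loss. Under $\mathcal D_j$, the label is $+1$ and the state is $\rho_j=(I+\gamma O_j)/d$. Predictor $j$ has risk $(1-\gamma)/2$, and every other predictor has risk $1/2$. A learner must therefore output $j$ with probability at least $0.9$.

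Since $D(\rho_j\|I/d)\le\gamma^2$, the Holevo bound and Fano's inequality give
$$Kn\gamma^2\ge0.9\log N-0.33\ge0.4\log N.$$
This is the first assertion.

*Step 2: capping the likelihood ratio.* For $x\in\{\pm1\}^n$, let $f_s(x)=\prod_i(1+sx_i)$ and $S=\sum_ix_i$. Put
$$\vartheta=2a+\sqrt{2a\log20K},\qquad\beta=2\gamma e^{\vartheta},$$
and define
$$\phi_0=\min\Big\{\beta,\int_0^\gamma f_s\,ds\Big\},\qquad \phi_i=\min\Big\{\beta,\int_0^\gamma\frac{f_s}{1+sx_i}\,ds\Big\},\qquad q=\sum_{i=1}^nx_i\phi_i.$$
The function $\phi_i$ does not depend on $x_i$, so $q$ has mean zero under the uniform distribution. Also $\phi_0/\phi_i\in[1-\gamma,1+\gamma]$, which gives
$$|\phi_i-\phi_0|\le\min\{\gamma\beta,\ 2\gamma\phi_0\}. \tag{3}$$

If $\gamma S\le\vartheta$, then $f_s\le e^\vartheta$ for $s\in[0,\gamma]$. No cap is active, so $q=\int_0^\gamma\partial_sf_s\,ds=f_\gamma-1$. If $\gamma S>\vartheta$, then (3) gives $q\ge\phi_0(S-2n\gamma)\ge0$.

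Hence $1+q$ is a probability density with respect to the uniform distribution. By Hoeffding's inequality, its total variation distance from $f_\gamma$ is at most
$$\Pr\nolimits_{f_\gamma}(\gamma S>\vartheta)\le e^{-(\vartheta-a)^2/(2a)}\le\frac1{20K}.$$
Write $q_j=q(O_j^{(1)},\dots,O_j^{(n)})$. Replacing $\rho_j^{\otimes n}$ by the state $(I+q_j)/d^n$ at all $K$ clients changes any output probability by at most $1/20$.

*Step 3: an operator inequality.* For fixed $r$, the operators $O_j^{(i)}$ with $i\in[n]$ and $j\in\mathcal J_r$ commute. Regard their joint eigenvalues as an $n\times|\mathcal J_r|$ sign matrix $X_r$. Every function of $X_r$ is then an element of the group algebra of $\Gamma^n$. Under the normalized trace, $X_r$ has independent uniform entries.

For such a matrix, [19, Theorem 4.4.5] gives an absolute constant $C_1\ge1$ with
$$\Pr\big(\|X_r\|^2>C_1(n+b+s)\big)\le2e^{-s}\qquad(s\ge0).$$
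Set
$$W_1=\min\{nb,\ C_1(n+b+2\log2m)\},\qquad \Xi=\sum_r(\|X_r\|^2-W_1)_+.$$
Then $\max\{n,b\}\le W_1=O(W)$. Let $\|\cdot\|_{\mathrm{HS}}$ be the Hilbert–Schmidt norm for the normalized trace. If $W_1=nb$, then $\Xi=0$. Otherwise, integrating the tail bounds the norm of each summand by $C_1/m$. In both cases $\|\Xi\|_{\mathrm{HS}}\le W_1$.

We claim that on $\ell^2(\Gamma)^{\otimes n}$, every unit vector $c\in\mathbb R^N$ satisfies
$$\sum_jc_jq_j\preceq H:=\kappa\,(I+\Xi/W_1),\qquad\kappa=3\beta\sqrt{(1+a)nW_1}. \tag{4}$$

Let $c^r$ be the restriction of $c$ to $\mathcal J_r$. Put $\phi_{ij}=\phi_i(O_j^{(1)},\dots,O_j^{(n)})$ and
$$T_{ir}=\sum_{j\in\mathcal J_r}c_jO_j^{(i)}\phi_{ij}.$$
These operators are self-adjoint, and $\sum_jc_jq_j=\sum_{i,r}T_{ir}$. Let $P_{ir}$ project onto tuples whose $i$-th word begins with a letter of $\Gamma_r$. A word has at most one first letter, so $\sum_{i,r}P_{ir}\preceq nI$.

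The operator $\phi_{ij}$ acts trivially on factor $i$. Therefore $O_j^{(i)}\phi_{ij}(I-P_{ir})$ maps into the span of tuples whose $i$-th word begins with the letter $O_j$. These ranges are orthogonal for different $j\in\mathcal J_r$ and lie in the range of $P_{ir}$. It follows that
$$T_{ir}=T_{ir}P_{ir}+P_{ir}T_{ir}(I-P_{ir}),\qquad\|T_{ir}(I-P_{ir})\|\le\beta|c^r|.$$
For a unit vector $\psi$, Cauchy–Schwarz now gives
$$\Big\langle\psi,\sum_jc_jq_j\psi\Big\rangle\le\sqrt n\,\Big(\Big\langle\psi,\sum_{i,r}T_{ir}^2\psi\Big\rangle^{1/2}+\beta\sqrt n\Big). \tag{5}$$

At a joint eigenvalue $X_r=(x_{ij})$, the vector $(T_{ir})_i$ equals $Yc^r$, where $Y_{ij}=x_{ij}\phi_i(x_{\cdot j})$. By (3), $Y$ differs from $X_r\operatorname{diag}(\phi_0(x_{\cdot j}))$ by a matrix whose entries are at most $\gamma\beta$ in absolute value. Hence $\|Y\|\le\beta(\|X_r\|+\sqrt{ab})$, and
$$\sum_{i,r}T_{ir}^2\preceq2\beta^2\sum_r|c^r|^2\big(\|X_r\|^2+ab\big)\preceq2\beta^2(1+a)W_1\,(I+\Xi/W_1).$$
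Insert this into (5), and use $n\le W_1$ and $\sqrt{1+y}\le1+y$ for $y\ge0$. This proves (4).

*Step 4: passing to finite dimension.* Let $\mathcal U$ be a finite $1/2$-net of the unit sphere of $\mathbb R^N$. For $c\in\mathcal U$, consider the self-adjoint group algebra element $Z_c=\sum_jc_jq_j-H$. Its norm in every quotient is bounded by the sum of the absolute values of its coefficients.

As the injectivity length grows, each normalized trace moment of $Z_c$ eventually equals the corresponding moment at the identity vector of $\ell^2(\Gamma)^{\otimes n}$. By (4), these are the moments of a measure on $(-\infty,0]$. Polynomial approximation then gives $\|(Z_c)_+\|_{\mathrm{HS}}\to0$.

Fix a quotient with $\sum_{c\in\mathcal U}\|(Z_c)_+\|_{\mathrm{HS}}\le\kappa$, and put $H'=H+\sum_{c\in\mathcal U}(Z_c)_+$. Then $\|H'\|_{\mathrm{HS}}\le3\kappa$, and $\sum_jc_jq_j\preceq H'$ for all $c\in\mathcal U$. Every $z\in\mathbb R^N$ satisfies $|z|\le2\max_{c\in\mathcal U}\langle c,z\rangle$. Consequently, every state $\omega$ on $n$ copies satisfies
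$$\sum_j(\operatorname{tr}\omega q_j)^2\le4(\operatorname{tr}\omega H')^2\le4\operatorname{tr}(\omega H'^2). \tag{6}$$

*Step 5: arbitrary protocols.* A protocol with classical communication implements a POVM whose elements are separable across clients. Refine it into finitely many nonzero product elements $\bigotimes_kE_{o,k}$, where the outcome $o$ determines the output $\hat\jmath$.

Let $P_0$ be the law of $o$ on the maximally mixed input, with expectation $\mathbb E_0$. Put $\omega_{o,k}=E_{o,k}/\operatorname{tr}E_{o,k}$. Completeness of the POVM gives
$$\mathbb E_0\bigotimes_k\omega_{o,k}=I/d^{nK}. \tag{7}$$
On the capped input with index $j$, the law of $o$ is
$$\tilde P_j(o)=P_0(o)\prod_k(1+u_{kj}),\qquad u_{kj}=\operatorname{tr}(\omega_{o,k}q_j)\ge-1.$$
By (7) and $\operatorname{tr}q_j=0$, we have $\mathbb E_0u_{kj}u_{k'j}=0$ for $k\ne k'$. Let $v_j=\sum_k\mathbb E_0u_{kj}^2$. By (6) and (7), the average $\bar v$ of the $v_j$ is at most $36K\kappa^2/N$.

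Any numbers $u_k\ge-1$ satisfy
$$\Big(1-\prod_k(1+u_k)\Big)_+\le\Big|\sum_ku_k\Big|+4\sum_ku_k^2.$$
Indeed, if some $|u_k|>1/2$, the right side exceeds $1$. Otherwise use $1+u\ge e^{u-u^2}$ and then $e^y\ge1+y$.

Taking expectations, the total variation distance between $P_0$ and $\tilde P_j$ is at most $\sqrt{v_j}+4v_j$. Averaging the success probability over $j$ and using Step 2,
$$0.9\le\frac1N+\frac1{20}+\sqrt{\bar v}+4\bar v.$$
Since $N\ge2$, this forces $\bar v\ge1/30$, so $K\kappa^2=\Omega(N)$. Finally, $\kappa^2=36a(1+a)e^{2\vartheta}W_1$ and $1+a\le e^a$. This is the second assertion. ∎

### E Proof of Theorem 4

*Correctness.* Condition on the history before round $i$. Each estimate errs by more than $\alpha_i$ with probability at most $\zeta_i$. This follows from Lemma 3, or from Hoeffding's inequality in a direct round.

Consider a halving round. With probability at least $1-3\zeta_i$, the best surviving predictor is estimated accurately and, by Markov's inequality, fewer than half of all estimates err. On this event, some retained predictor has an accurate estimate. If the best predictor is discarded, that retained predictor has risk at most $2\alpha_i$ larger.

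The halving rounds therefore lose at most $\sum_i2\alpha_i<\epsilon/2$ in risk, except with probability $\sum_i3\zeta_i\le\delta/2$. By a union bound, the last round loses at most $\epsilon/2$, except with probability $\delta/2$.

*Samples.* Put $x_*=1/(K\epsilon^2)$ and $w_*=L_0^{3/2}\sqrt{x_*N}$. We have
$$2^T\le2(L/L_0)^3\le2(1+\log_2N)^3=O(N).$$
So the list in round $i\le T+1$ has size $N_i=\lceil2^{1-i}N\rceil=O(2^{-i}N)$. For $i\le T$,
$$g_i=O(iL_0),\qquad x_i=64i^4x_*,\qquad w_i=O(i^{7/2}2^{-i/2}w_*).$$
Since $T^6=O(L/L_0)$, summing over these rounds gives
$$\sum_ig_ix_i=O(T^6L_0x_*)=O(Lx_*),\qquad\sum_iw_i=O(w_*),$$
$$\sum_i(x_i\log2N_i)^{1/3}w_i^{2/3}=O\big((Lx_*)^{1/3}w_*^{2/3}\big)=O(Lx_*+w_*).$$
In the last round, $g_{T+1}=O(L)$, $x_{T+1}=16x_*$ and $N_{T+1}=O(N(L_0/L)^3)$. Hence $w_{T+1}=O(w_*)$, and the same bounds hold.

In a round with $w_i\ge1$, the additive $1$ in Lemma 3 is absorbed by $w_i$. A round with $w_i<1$ uses at most $2Kg_ix_iN_i\le2Kw_i^2\le2Kw_i$ samples in total. The cyclic assignment therefore charges each client at most $1+2\sum_iw_i$ samples for all direct rounds together. The total per client is $O(1+Lx_*+w_*)$.

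*Communication.* In round $i$, the coordinator broadcasts $O(N_i)$ words and each client uploads at most $N_i$ numbers. The total over the $T+1$ rounds is $O(NK)$. ∎

### F Proof of Theorem 5

*Upper bound.* The middle entry of the minimum is Theorem 4.

The first entry is the bound of [17]. Measure the commuting operators of each subclass jointly on $O(\log N/\epsilon^2)$ samples, assign these measurements to clients cyclically, and apply Hoeffding's inequality with a union bound.

The third entry is the bound of [5], applied by one client. It also follows from Lemma 4. Let $j^*(z)$ be a best predictor for $\rho_z$, and take $k=1$, $U=j^*(Z)$ and $O_j=-A_j$. By (i) and (ii), the output $j^*(Z')$ has expected excess risk at most $2\sqrt{\log(N)/t}$. The minimax and net argument of Appendix A, followed by Markov's inequality, gives the bound.

*Lower bound.* Every class with parameters $N,m$ is learnable from $n=n^*$ samples per client, so both conditions of Theorem 3 hold for this $n$. Also $n\ge1$, since an algorithm without data cannot identify $j$ in that construction.

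If $n\epsilon^2\log2K\ge1$, we obtain the third entry. Otherwise the exponential factor is $O(1)$, and
$$Kn\epsilon^2\,(n+2N/m+\log m)=\Omega(N).$$
According to which summand is largest, $n$ is at least a constant times
$$\frac1\epsilon\sqrt{\frac NK},\qquad\frac m{K\epsilon^2},\qquad\text{or}\qquad\frac N{K\epsilon^2\log2m}.$$
For $m=N$ we have $W\le n$, so only the first of these alternatives is needed.

*The ratio.* The first entries of the two minima differ by $O(\log^2N)$, and the second entries agree. For $K\le N^2$, the third entries differ by $O(\log^2N)$. For $K>N^2$, we have $m'/K\le K^{-1/2}=O(1/\log2K)$, so the third entry of the lower bound can be omitted at constant cost.

*Part (a).* The hypothesis says that $\epsilon^{-1}\sqrt{N/K}\le1/(\epsilon^2\log2K)$. The lower bound then matches Theorem 4.

*Part (b).* If $NK\epsilon^2=O(\log^2N)$, every term in Theorem 4 is $O(\log N/(K\epsilon^2))$. Conversely, suppose $n=n^*=O(\log N/(K\epsilon^2))$ and $K\ge\log^2N$. Then $n\epsilon^2\log2K=O(\log(2K)/\sqrt K)=O(1)$, so Theorem 3 gives $Kn^2\epsilon^2=\Omega(N)$. Substituting the bound on $n$ yields $NK\epsilon^2=O(\log^2N)$. ∎
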